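# On the Superlinear Convergence of Derivative-free Minimization Algorithms with n+1 Function Values per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a class of randomized trust-region algorithms that minimize a function $f$ of $n$ variables using at most $n+1$ function values per iteration. If $f$ is bounded below and has a Lipschitz gradient, the gradient tends to zero from every starting point. With probability one, if the iterates converge to a point at which the Hessian is continuous and positive definite, they converge Q-superlinearly. No Lipschitz, Hölder or Dini condition is placed on the Hessian, and no Dennis–Moré condition is assumed. The cost is the least possible on twice continuously differentiable, strongly convex functions, when progress is measured by the best point evaluated. On that class, no randomized algorithm with $n$ values per iteration is almost surely Q-superlinear for every function, and no deterministic algorithm with any fixed number of values per iteration is Q-superlinear for every function.

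**Keywords:** derivative-free, minimization, Q-superlinear convergence, lower bound.

## 1. Introduction

Ting [13] replaced the gradient in Powell's class of minimization algorithms [12] by finite differences. Theorem 4.2 of [13] gives Q-superlinear convergence to a limit with continuous, positive definite Hessian. It rests on two further hypotheses.

The first is a condition of Dennis–Moré type [4] on the second derivative approximations. It is verified in [13] only for a Lipschitz Hessian. The second is a rule for the difference step which implies $\|h^k\|\le C\|x^{k+1}-x^k\|^2$. Thus $h^k$ must be small compared with a step that is itself computed from $h^k$. Enforcing this may require the gradient to be estimated again, and no bound is given on the number of function values in an iteration.

Related methods have similar restrictions. Mifflin's algorithm [9] uses of order $n^2$ values per iteration. Doikov and Grapiglia [5] reuse difference Hessians, and Liu and Fan [8] treat general Hessian approximations that satisfy the Dennis–Moré condition. Both papers obtain R-superlinear convergence for a Lipschitz Hessian. Even with exact gradients, the Q-superlinear theory of secant methods uses a Dini-type condition [2] or, recently, a square-Dini condition [1]. Under strict differentiability of the gradient alone, Griewank [6] obtained R-superlinear convergence.

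In this paper we remove both hypotheses, by modifying the algorithms. Each iteration uses at most $n+1$ function values, and the convergence is almost surely Q-superlinear if the gradient is merely strictly differentiable at the limit, with positive definite derivative. We also prove that, for twice continuously differentiable functions and with progress measured by the best point evaluated, neither the number $n+1$ nor the randomization can be dispensed with. We know of no earlier result that determines this number. Function values are exact throughout, and we make no claim about practical efficiency.

Powell [11] made his approximations converge to the Hessian by inserting special iterations along independent directions. For that device, Theorem 5.6 of [13] gives only two-step superlinear convergence. We keep Powell's update and his idea of independent directions, but we obtain the directions from the ordinary steps. A small perturbation of one step steers the error, and hence the next step, towards a chosen coordinate axis. Its size is regulated by feedback, much like a probing signal in adaptive control. Its random part keeps the iterate from landing too near the solution for the difference step already chosen.

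Section 2 describes the algorithms. Section 3 proves global convergence, mostly by standard trust-region arguments [3]; it assumes a Lipschitz gradient, where [13] needs only uniform continuity. Section 4 contains the superlinear convergence theorem and Section 5 the lower bounds. Section 6 applies the theory to two particular algorithms.

## 2. The class of derivative-free algorithms

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$. Vector norms are Euclidean, matrix norms are subordinate, and $e_1,\dots,e_n$ are the coordinate vectors. For $h>0$ put

$$\bar g(x,h)_i=\frac{f(x+he_i)-f(x)}{h},\qquad \bar G(x,h)_{ij}=\frac{f(x+he_i+he_j)-f(x+he_i)-f(x+he_j)+f(x)}{h^2}.$$

Then

$$\bar G(x,h)_{ij}=h^{-2}\int_0^h e_i^T\,[g(x+te_i+he_j)-g(x+te_i)]\,dt. \tag{2.1}$$

If $g$ has Lipschitz constant $L$ on the ball of radius $2h$ about $x$, then

$$\|\bar g(x,h)-g(x)\|\le\sqrt n\,Lh,\qquad \|\bar G(x,h)\|\le nL. \tag{2.2}$$

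For nonzero vectors we write $\sin(a,b)=\bigl\|aa^T/\|a\|^2-bb^T/\|b\|^2\bigr\|$, the sine of the angle between their lines. It obeys the triangle inequality, and $\sin(a,a+b)\le\|b\|/\|a\|$ when $\|b\|<\|a\|$.

Fix constants $0<C_1\le\frac12$, $C_2>0$ and $\bar\Delta>0$, and let $\theta_0=1/(32n)$. An algorithm of the class proceeds in passes $k=1,2,\dots$. Pass $k$ begins with

- a point $x^k$ and a step bound $\Delta_k\le\bar\Delta$;
- a difference step $h_k$, the vector $\bar g^k=\bar g(x^k,h_k)$ and a symmetric matrix $B_k$;
- a perturbation level $\theta_k$ and an index $i_k\in\{1,\dots,n\}$.

The point $x^1$ and the numbers $\Delta_1,h_1\in(0,\bar\Delta]$ are arbitrary. Pass 1 consists of Step 2 alone, which initializes the other quantities. Quantities not mentioned in a step are carried over unchanged. The model is $\psi_k(s)=s^T\bar g^k+\frac12s^TB_ks$.

**Step 1.** By any Borel rule, choose $p^k$ with $\|p^k\|\le\Delta_k$ and

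$$\pi_k:=-\psi_k(p^k)\ge C_1\|\bar g^k\|\min\Bigl(\Delta_k,\frac{\|\bar g^k\|}{1+\|B_k\|}\Bigr). \tag{2.3}$$

If $B_k$ is positive definite and $\|B_k^{-1}\bar g^k\|\le\Delta_k$, the choice must be the Newton step $p^k=-B_k^{-1}\bar g^k$. If $\theta_k\le2\theta_0$ and

$$\pi_k>0,\qquad kh_k\le\|p^k\|, \tag{2.4}$$

the pass is *regular* and we go to Step 3. Otherwise we go to Step 2.

**Step 2 (restart).** Set $h_{k+1}=h_k/k^2$, $\theta_{k+1}=\theta_0$ and $i_{k+1}=1$. Compute $\bar g^{k+1}=\bar g(x^k,h_{k+1})$ and $B_{k+1}=\bar G(x^k,h_{k+1})$. This ends the pass.

**Step 3.** Call $p^k$ *aligned* if $\sin(p^k,e_{i_k})\le1/(4n)$. Let $j_k$ be the cyclic successor of $i_k$ if $p^k$ is aligned, and let $j_k=i_k$ otherwise. Draw $v^k$ uniformly from the ball of radius $1/(8n)$ about $e_{j_k}$, using fresh randomness, and set

$$\sigma_k=\frac{\theta_k\pi_k}{\|\bar g^k\|+2\|B_k\|\|p^k\|},\qquad s^k=p^k+\sigma_kv^k. \tag{2.5}$$

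The pass is *successful* if

$$f(x^k)-f(x^k+s^k)\ge\tfrac12\pi_k+C_2\|s^k\|^3. \tag{2.6}$$

If it is not, set $\Delta_{k+1}=\Delta_k/2$ and $\theta_{k+1}=2\theta_k$, and end the pass.

**Step 4.** Set $x^{k+1}=x^k+s^k$, $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$, $h_{k+1}=\sigma_k/k^4$ and $i_{k+1}=j_k$. Compute $\bar g^{k+1}$. If $p^k$ is not aligned, set $\theta_{k+1}=2\theta_k$. If it is aligned, set $\theta_{k+1}=\theta_k/2$ and make Powell's symmetric *update*

$$B_{k+1}=B_k+ru^T+ur^T-(u^Tr)uu^T, \tag{2.7}$$

where $u=s^k/\|s^k\|$, $y^k=\bar g^{k+1}-\bar g^k$ and $r=(y^k-B_ks^k)/\|s^k\|$.

A regular pass uses at most $n+1$ function values and counts as one iteration. A restart uses $n(n+3)/2$ values. We count it as at most $n$ iterations, each with at most $n+1$ values, during which $x$ does not move. The evaluation of $f(x^1)$ is counted as one more iteration. So no iteration uses more than $n+1$ values. If there are finitely many restarts, the numberings of passes and iterations eventually differ by a constant.

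We record some consequences of these rules. Always $h_{k+1}\le\bar\Delta/k$, so $h_k\to0$. In a regular pass we have $0<\sigma_k\le\theta_k\|p^k\|$ and $\frac78\le\|v^k\|\le2$. Hence

$$\|s^k-p^k\|\le2\theta_k\|p^k\|\le\frac{\|p^k\|}{8n},\qquad h_k,\,h_{k+1}\le\frac{\|p^k\|}{k}. \tag{2.8}$$

Moreover,

$$|\psi_k(s^k)-\psi_k(p^k)|\le2\sigma_k\bigl(\|\bar g^k\|+2\|B_k\|\|p^k\|\bigr)=2\theta_k\pi_k\le\pi_k/8.$$

Therefore a regular pass is successful whenever

$$R_k:=|f(x^k+s^k)-f(x^k)-\psi_k(s^k)|+C_2\|s^k\|^3\le\tfrac38\pi_k. \tag{2.9}$$

## 3. Global convergence of the algorithms

The results of this section hold for every outcome of the random vectors. The first lemma adapts Powell's argument [11] for independent directions.

**Lemma 3.1.** Let $A$ be a symmetric matrix. Put $\omega_k=\|B_{k+1}-A\|$ if pass $k$ is a restart, $\omega_k=\|y^k-As^k\|/\|s^k\|$ if it makes an update, and $\omega_k=0$ otherwise. Then

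$$\limsup\|B_k-A\|\le7n\limsup\omega_k.$$

*Proof.* Let a *round* begin after every restart and after every update made with $i_k=n$. A round contains at most $n$ updates. There are infinitely many rounds. Otherwise there would eventually be neither restarts nor updates, so $\theta_k$ would double in every pass and force a restart.

With $P=I-uu^T$, formula (2.7) can be written

$$B_{k+1}-A=P(B_k-A)P+D,\qquad\|D\|\le3\omega_k.$$

Let $P_l$ belong to the $l$th update of a round. Alignment and (2.8) give $\|P_l-(I-e_le_l^T)\|\le1/(2n)$. The product of the $n$ matrices $I-e_le_l^T$ is zero, so $\|P_n\cdots P_1\|\le\frac12$ in a round with $n$ updates.

Suppose $\omega_k\le\omega$ for all large $k$, and let $\beta_j$ be the value of $\|B_k-A\|$ at the beginning of round $j$. A late round ends either with a restart or with its $n$th update. In both cases $\beta_{j+1}\le\frac14\beta_j+3n\omega$. Thus $\limsup\beta_j\le4n\omega$. Within round $j$ the error is at most $\beta_j+3n\omega$, which proves the lemma. ∎

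**Lemma 3.2.** Suppose $\{f(x^k)\}$ is bounded below and $\{B_k\}$ is bounded. Then there are no constants $c,\delta>0$ such that, for all large $k$, both of the following hold:

1. $\pi_k\ge c\Delta_k^2$;
2. pass $k$ is successful if it is regular and $\Delta_k\le\delta$.

*Proof.* Suppose such constants exist. Then $\Delta_k$, and hence $\pi_k$, is bounded away from zero. By (2.6) there are finitely many successful passes. Each unsuccessful regular pass halves $\Delta_k$, so there are finitely many of these too.

Thus all late passes are restarts. It follows that $x^k$ is eventually constant, $\bar g^k$ is bounded, $\theta_k=\theta_0$ and $kh_k\to0$. Since $\pi_k$ is bounded away from zero, so is $\|p^k\|$. But then late passes are regular, a contradiction. ∎

**Theorem 3.3.** Suppose $f$ is bounded below, and $g$ is Lipschitz continuous on the set of points within distance $3\bar\Delta$ of $\{x:f(x)\le f(x^1)\}$. Then $\{B_k\}$ is bounded, $x^{k+1}-x^k\to0$, and $g(x^k)\to0$.

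*Proof.* By (2.2) and (2.8), the numbers $\omega_k$ of Lemma 3.1 with $A=0$ are bounded. Hence $\{B_k\}$ is bounded. Summing (2.6) shows that $x^{k+1}-x^k\to0$. Also, (2.2) and (2.8) give $R_k\le C\Delta_k^2$ in regular passes, for some constant $C$.

Fix $\varepsilon>0$. Since $\bar g^k-g(x^k)\to0$ and $\Delta_k\le\bar\Delta$, inequality (2.3) gives a constant $c>0$ such that

$$\pi_k\ge c\Delta_k\quad\text{if $k$ is large and }\|g(x^k)\|\ge\varepsilon. \tag{3.1}$$

If $\|g(x^k)\|\ge\varepsilon$ for all large $k$, then (3.1) and (2.9) contradict Lemma 3.2. Hence $\liminf\|g(x^k)\|=0$.

Now suppose $\|g(x^k)\|\ge2\varepsilon$ for a large $k$, and let $l>k$ be the first index with $\|g(x^l)\|<\varepsilon$. With $L$ the Lipschitz constant, (2.6), (2.8) and (3.1) give

$$\varepsilon\le L\|x^l-x^k\|\le\frac{4L}{c}\bigl(f(x^k)-f(x^l)\bigr).$$

The right side tends to zero as $k\to\infty$. So there are only finitely many such $k$. ∎

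**Theorem 3.4.** Under the hypotheses of Theorem 3.3, if a limit point $x^*$ of $\{x^k\}$ is an isolated stationary point, then $x^k\to x^*$.

*Proof.* For small $\rho>0$, the norm of $g$ is bounded away from zero on the shell $\rho\le\|x-x^*\|\le2\rho$. Late iterates avoid this shell, and late steps are too short to cross it. Some late iterate satisfies $\|x^k-x^*\|<\rho$, so all subsequent ones do. ∎

## 4. Superlinear convergence

The only second-order assumption is that $g$ is *strictly differentiable* at $x^*$. This means that, for a symmetric matrix $G$,

$$\|g(x)-g(x')-G(x-x')\|=o(\|x-x'\|)\quad\text{as }x,x'\to x^*. \tag{4.1}$$

It holds with $G=\nabla^2f(x^*)$ if the Hessian exists near $x^*$ and is continuous at $x^*$. It implies that $g$ is Lipschitz continuous near $x^*$. The global hypotheses of Theorem 3.3 are not needed in this section.

**Lemma 4.1.** Suppose $x^k\to x^*$ and (4.1) holds. Then, for every outcome of the random vectors:

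(i) $B_k\to G$;

(ii) for each $\varepsilon>0$ there is $\delta>0$ such that $R_k\le\varepsilon\|p^k\|^2$ in all late regular passes with $\|p^k\|\le\delta$;

(iii) $g(x^*)=0$.

*Proof.* Apply Lemma 3.1 with $A=G$. At restarts, $\omega_k\to0$ by (2.1), (4.1) and $h_k\to0$. Updates occur only in successful passes, where $s^k=x^{k+1}-x^k\to0$. There (4.1), (2.2) and (2.8) give

$$\|y^k-Gs^k\|\le o(\|s^k\|)+O(h_k+h_{k+1})=o(\|s^k\|).$$

This proves (i).

For (ii), write $x=x^k$ and $s=s^k$, and use

$$f(x+s)-f(x)-\psi_k(s)=\int_0^1s^T[g(x+ts)-g(x)-tGs]\,dt+s^T(g(x)-\bar g^k)+\tfrac12s^T(G-B_k)s.$$

By (4.1), the integral is an arbitrarily small multiple of $\|s\|^2$ if $k$ is large and $\delta$ is small. So is $C_2\|s\|^3$. The second term is $O(\|s\|^2/k)$, and the third is $o(\|s\|^2)$. With (2.8) this gives (ii).

If $g(x^*)\ne0$, then (2.3) gives $\pi_k\ge c\Delta_k^2$ for some $c>0$ and all large $k$. Now (ii) and (2.9) contradict Lemma 3.2. ∎

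The next lemma is the only place where the randomness of $v^k$ is used. Let $X$ be the set of stationary points at which (4.1) holds with $G$ positive definite.

**Lemma 4.2.** With probability one, the following holds for every $x^*\in X$. No trial point $x^k+s^k$ equals $x^*$, and in all but finitely many regular passes

$$\|x^k+s^k-x^*\|>\sigma_k/k^2. \tag{4.2}$$

*Proof.* The points of $X$ are isolated stationary points, so $X$ is countable and we may fix $x^*$. Conditionally on the past, the trial point of a regular pass is uniform in a ball of radius $\sigma_k/(8n)$. So it equals $x^*$ with probability zero, and it violates (4.2) with probability at most $(8n/k^2)^n$. The Borel–Cantelli lemma completes the proof. ∎

**Theorem 4.3.** With probability one the following is true. Suppose $x^k\to x^*\ne x^1$, and (4.1) holds with $G$ positive definite. Then all but finitely many passes are regular and successful, $B_k\to G$, and

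$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=0. \tag{4.3}$$

Furthermore, unless $f$ is evaluated at $x^*$ itself, the least distance from $x^*$ to a point evaluated in the first $k$ passes is $(1+o(1))\|x^{k+1}-x^*\|$.

*Proof.* We work on the event of Lemma 4.2. By Lemma 4.1, $x^*\in X$, $B_k\to G$ and $\bar g^k\to0$. Put $d^k=x^k-x^*$. No $d^k$ is zero, so there are infinitely many regular passes. All statements below concern sufficiently large $k$.

*(a) Regular passes are successful, and $p^k$ is the Newton step.* The matrices $B_k$ are bounded and uniformly positive definite. Hence $\pi_k\ge0$ implies $\|p^k\|=O(\|\bar g^k\|)$, and so $p^k\to0$. Since also $\|p^k\|\le\Delta_k$, inequality (2.3) gives $\pi_k\ge c\|p^k\|^2$ with $c>0$. By Lemma 4.1(ii) and (2.9), regular passes are successful. Thus $\Delta_k$ stops decreasing, while $B_k^{-1}\bar g^k\to0$. Therefore $p^k=-B_k^{-1}\bar g^k$.

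*(b) The error after a regular pass.* By (4.1), (2.2) and (2.4),

$$G(d^k+p^k)=(Gd^k-\bar g^k)+(G-B_k)p^k=o(\|d^k\|+\|p^k\|).$$

It follows that, along the regular passes,

$$a_k:=\frac{\|d^k+p^k\|}{\|p^k\|}\to0,\qquad\frac{\|p^k\|}{\|d^k\|}\to1. \tag{4.4}$$

For a Newton step, $\pi_k=\frac12(p^k)^TB_kp^k$ and $\|\bar g^k\|\le\|B_k\|\|p^k\|$. So there is a constant $\kappa>0$ such that

$$d^{k+1}=\sigma_kv^k+(d^k+p^k),\qquad\kappa\theta_k\|p^k\|\le\sigma_k\le\theta_k\|p^k\|. \tag{4.5}$$

*(c) If pass $k$ is regular, then pass $k+1$ satisfies (2.4).* By (4.2), $\|d^{k+1}\|>k^2h_{k+1}$. By (4.1) and (2.2) there are constants $c',C>0$ with

$$\|\bar g^{k+1}\|\ge(c'k^2-C)h_{k+1}>0.$$

Hence $\pi_{k+1}>0$ and $\|p^{k+1}\|\ge\|\bar g^{k+1}\|/\|B_{k+1}\|\ge(k+1)h_{k+1}$.

*(d) If passes $k$ and $k+1$ are regular, then, with $K=32n/\kappa$,*

$$\theta_{k+2}\le\max\bigl(\tfrac12\theta_{k+1},\,4Ka_k\bigr). \tag{4.6}$$

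If $\theta_k<Ka_k$, this holds because $\theta_{k+2}\le4\theta_k$. Otherwise (4.5) gives $\sin(d^{k+1},v^k)\le1/(16n)$. We also have $\sin(v^k,e_{j_k})\le1/(8n)$, $j_k=i_{k+1}$ and $\sin(p^{k+1},d^{k+1})\le a_{k+1}$. Consequently

$$\sin(p^{k+1},e_{i_{k+1}})\le a_{k+1}+\frac1{16n}+\frac1{8n}\le\frac1{4n}.$$

So $p^{k+1}$ is aligned and $\theta_{k+2}=\theta_{k+1}/2$.

*(e) There are finitely many restarts.* Suppose not. Then there are arbitrarily large $k$ such that pass $k-1$ is a restart and pass $k$ is regular. Take $k$ so large that (a)–(d) hold from $k$ on, and $4Ka_l\le2\theta_0$ for every regular pass $l\ge k$.

We have $\theta_k=\theta_0$ and $\theta_{k+1}\le2\theta_0$, so pass $k+1$ is regular by (c). If passes $l$ and $l+1$ are regular, with $l\ge k$, then (4.6) gives $\theta_{l+2}\le2\theta_0$. So pass $l+2$ is regular by (c). By induction no further restart occurs, a contradiction.

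*(f) Conclusion.* Now (4.6) holds for all large $k$, and $a_k\to0$, so $\theta_k\to0$. By (4.4) and (4.5),

$$\|d^{k+1}\|\le(a_k+2\theta_k)\|p^k\|=o(\|d^k\|).$$

This is (4.3). Finally, the points evaluated in a late pass $k$ lie within $h_{k+1}<\|d^{k+1}\|/k^2$ of $x^{k+1}$. Together with (4.3), this gives the last assertion. ∎

In the excluded case $x^*=x^1$, condition (2.6) shows that the iterates never leave $x^*$.

## 5. The number of function values

We now consider arbitrary algorithms. An *algorithm* evaluates $f$ at points $q_1,q_2,\dots$. Each $q_t$ is a Borel function of $f(q_1),\dots,f(q_{t-1})$ and of a random seed whose law does not depend on $f$. The algorithm is *deterministic* if it ignores the seed. An iteration is a block of $m$ consecutive evaluations. Shorter iterations can be filled up by repeating a point.

Let

$$\mathcal F=\{f\in C^2(\mathbb R^n):\tfrac12I\preceq\nabla^2f\preceq\tfrac32I\}.$$

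If $z$ is the minimizer of $f\in\mathcal F$, put $E_t=\min_{l\le t}\|q_l-z\|$ and $E_0=\infty$. We write $E_t(f)$ when the function must be shown. A run is *$m$-superlinear* if, for every $\gamma>0$,

$$E_{(k+1)m}\le\gamma E_{km}\quad\text{for all large }k.$$

A run that evaluates $f$ at $z$ has this property.

Among the first $t$ points, the one with the least function value is at distance between $E_t$ and $\sqrt3E_t$ from $z$. So the definition says that the best point found converges Q-superlinearly. Some such link between iterates and evaluated points is needed, since otherwise an algorithm could hold back good points and release them gradually.

**Theorem 5.1.** Let $n\ge1$.

(i) For every algorithm of Section 2 and every $f\in\mathcal F$, the run is almost surely $(n+1)$-superlinear.

(ii) For every $m$ and every deterministic algorithm, there is $f\in\mathcal F$ whose run is not $m$-superlinear.

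(iii) For every $m\le n$ and every algorithm, there is $f\in\mathcal F$ whose run, with positive probability, is not $m$-superlinear.

Part (i) follows from Theorems 3.3, 3.4 and 4.3, because the level sets of $f$ are bounded and $z$ is its only stationary point. For (ii) and (iii) we move the minimizer inside balls that the algorithm has not yet entered. This is in the spirit of the resisting oracles of [10]. Localized perturbations of a quadratic are also used in counterexamples for quasi-Newton methods, for example in [7].

### Shifts and cells

Fix a smooth function $\chi$ that equals $1$ for $\|w\|\le\frac12$ and $0$ for $\|w\|\ge1$. Suppose $f\in\mathcal F$ and $f(x)=f(z)+\frac12\|x-z\|^2$ for $\|x-z\|\le r$. The *shift* of $f$ with radius $r$ and parameters $(\xi,\tau)\in\mathbb R^n\times\mathbb R$ is

$$f'(x)=f(x)+r^2\chi(w)(\tau-\xi^Tw),\qquad w=(x-z)/r. \tag{5.1}$$

Its *size* is $\max(\|\xi\|,|\tau|)$. The Hessian changes only where $\frac12<\|w\|<1$, and by at most a fixed multiple of the size.

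Hence there is $\eta_0\in(0,\frac14]$ with the following property. If the size is at most $\eta_0$, then $f'\in\mathcal F$, its minimizer is $z'=z+r\xi$, and $f'(x)=f'(z')+\frac12\|x-z'\|^2$ for $\|x-z'\|\le r/4$. We may then shift again, with any radius at most $r/4$.

Let $f$ have the above quadratic form on the ball of radius $\rho$ about $z$, and let $0<\eta\le\eta_0$. The *cell* $\mathcal C(f,\rho,\eta)$ consists of the functions obtained from $f$ by finitely many successive shifts of size at most $\eta$, with radii $r_1\le\rho$ and $r_{j+1}\le r_j/4$. The empty sequence is allowed. All members agree with $f$ outside the open ball of radius $\rho$ about $z$, and their minimizers lie in that ball.

A cell $\mathcal C(f',\rho',\eta')$ *refines* $\mathcal C(f,\rho,\eta)$ if $f'$ is obtained by such a sequence, $\eta'\le\eta$, and $\rho'$ is an allowed radius for the next shift. Refinement is transitive.

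In an infinite sequence of shifts, the changes in the Hessian occur on disjoint shells. If the sizes tend to zero, the functions therefore converge in $C^2$ to a member of $\mathcal F$. Its minimizer is the limit of their minimizers.

The next lemma is a substitute for a Baire category argument. It needs no continuity of the algorithm.

**Lemma 5.2.** Suppose the run of an algorithm is almost surely $m$-superlinear for every $f\in\mathcal F$. Let $\gamma,\varepsilon\in(0,1)$. Then every cell has a refinement $\mathcal C(f',\rho',\eta')$ such that, for each of its members, with probability at least $1-\varepsilon$,

$$E_{(k+1)m}\le\gamma E_{km}\quad\text{for all $k\ge1$ with }E_{km}\le\rho'. \tag{5.2}$$

*Proof.* Suppose some cell $\mathcal C_1$ has no such refinement. We construct successive refinements $\mathcal C_j=\mathcal C(f_j,\rho_j,\eta_j)$.

Given $\mathcal C_j$, choose a member $f_{j+1}$ for which, with probability greater than $\varepsilon$, some $k$ satisfies $E_{km}\le\rho_j$ and $E_{(k+1)m}>\gamma E_{km}$. If $\rho_{j+1}\le\rho_j/2$ is small enough, it is an allowed next radius, and with probability greater than $\varepsilon$ some $k$ satisfies

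$$E_{km}(f_{j+1})\le\rho_j,\qquad E_{(k+1)m}(f_{j+1})>\gamma E_{km}(f_{j+1})+2\rho_{j+1}. \tag{5.3}$$

Put $\eta_{j+1}=\eta_j/2$.

The functions $f_j$ converge to some $f\in\mathcal F$. It agrees with $f_{j+1}$ outside the ball of radius $\rho_{j+1}$ about the minimizer of $f_{j+1}$, and its own minimizer lies in that ball. When (5.3) holds, the first $(k+1)m$ points avoid the ball. They are therefore the same for $f$ and $f_{j+1}$, and

$$0<E_{km}(f)\le2\rho_j,\qquad E_{(k+1)m}(f)>\gamma E_{km}(f).$$

With probability at least $\varepsilon$ this happens for infinitely many $j$. Since $\rho_j\to0$, it then happens for infinitely many $k$. This contradicts the hypothesis. ∎

**Proof of Theorem 5.1(ii).** Suppose the run is $m$-superlinear for every $f\in\mathcal F$. Lemma 5.2, with $\gamma=\varepsilon=\frac12$, gives a cell $\mathcal C(f,\rho,\eta)$ all of whose members satisfy (5.2). Let $z$ minimize $f$.

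In the run on $f$ there is an index $t$ such that

$$r:=\min(\rho,E_{t-1})>0,\qquad\|q_t-z\|\le\eta r.$$

Indeed, if the run reaches $z$, take the first index at which it does. Otherwise take a late block with $E_{km}\le\rho$ and $E_{(k+1)m}\le\eta^mE_{km}$. One of its evaluations reduces $E$ by a factor at most $\eta$.

Shift $f$ with radius $r$, $\xi=(q_t-z)/r$ and $\tau=0$. The first $t-1$ values do not change. So the new function $f'$ has the same first $t$ points, and its minimizer is $q_t$.

Consider the first $t+2m$ points of the run on $f'$. Choose a positive $r'\le r/4$ smaller than the distance from $q_t$ to each of them that differs from $q_t$. Shift $f'$ with radius $r'$, $\|\xi\|=\eta$ and $\tau=0$. This changes none of the first $t+2m$ values, not even the value at $q_t$.

The resulting function is in the cell and has $E_l=\eta r'\in(0,\rho]$ for $t\le l\le t+2m$. This contradicts (5.2) for $k=\lceil t/m\rceil$. ∎

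For (iii) we need to know how long it takes to locate a random shift.

**Lemma 5.3.** Fix the seed, and fix $f$, $z$ and $r$ as in (5.1). Suppose the run on $f$ first enters the open ball of radius $r$ about $z$ at index $T$. Let $f'$ be the shift with $(\xi,\tau)=\lambda\zeta$, where $\zeta$ is a standard Gaussian vector in $\mathbb R^{n+1}$. Let $R\ge1$, $0<\lambda R\le\eta_0$ and $0<c<1$. Then

$$\Pr\bigl\{\|\zeta\|\le R,\ E_{T+n}(f')\le c\lambda r\bigr\}\le2(n+1)c.$$

*Proof.* Formula (5.1) defines $f'$, and hence a run $q_1,q_2,\dots$, for every $\zeta=(\hat\zeta,\zeta_0)$. Put $z'=z+\lambda r\hat\zeta$ and $w_t=(q_t-z)/r$. The first $T$ points do not depend on $\zeta$. If $\|\zeta\|\le R$, those before $T$ are at distance at least $3r/4>c\lambda r$ from $z'$.

Let $T\le t\le T+n$. The point $q_t$ is determined by the values of the linear forms

$$\zeta_0-w_l^T\hat\zeta,\qquad T\le l<t.$$

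There are at most $n$ of these, and each is chosen from the values of the previous ones. Conditioning on them one at a time shows that $\zeta$ remains Gaussian, with covariance the orthogonal projector onto their common null space.

This null space contains a unit vector $(a,b)$ with $\|a\|^2\ge\frac12$. For $t=T$ this is clear. For $t>T$ the space is nontrivial, and each of its vectors satisfies $b=w_T^Ta$ with $\|w_T\|<1$.

So $a^T\hat\zeta/\|a\|$ has conditional variance at least $\|a\|^2\ge\frac12$. If $\|q_t-z'\|\le c\lambda r$, this variable lies in an interval of length $2c$ that is fixed by the conditioning. The probability of that is at most $2c$. Sum over the $n+1$ values of $t$. ∎

**Proof of Theorem 5.1(iii).** Suppose $m\le n$ and the run is almost surely $m$-superlinear for every $f\in\mathcal F$. We shall make $m+1$ shifts. Each delays the algorithm by $n+1$ evaluations, but each must be overcome within one more iteration.

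*Constants.* Put $N=m+1$, $\varepsilon=1/(5N)$ and $c=\varepsilon/(2n+2)$. Choose $R\ge1$ so that a standard Gaussian vector in $\mathbb R^{n+1}$ has norm greater than $R$ with probability at most $\varepsilon$.

Let $\mathcal C_{N+1}=\mathcal C(\frac12\|x\|^2,1,\eta_0)$. We write $\rho_i$ and $\eta_i$ for the parameters of $\mathcal C_i$. For $i=N,\dots,1$ put

$$\lambda_i=\eta_{i+1}/R,\qquad\gamma_i=\min\Bigl(\lambda_i^{4m/\varepsilon},\ \frac{c^2}{(2+R)^2}\Bigr),$$

and let $\mathcal C_i$ be a refinement of $\mathcal C_{i+1}$ given by Lemma 5.2 for $\gamma_i$ and $\varepsilon$.

*Random functions.* Let $f_0$ be the base function of $\mathcal C_1$, and let $b_1=\rho_1$. For $i=1,\dots,N$, make the following draws independently of the seed.

- Draw $r_i$ so that $\log r_i$ is uniform between $\log(\sqrt{\gamma_i}\,b_i)$ and $\log b_i$.
- Draw a standard Gaussian vector $\zeta_i$, and stop if $\|\zeta_i\|>R$.

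Let $f_i$ be the shift of $f_{i-1}$ with radius $r_i$ and parameters $\lambda_i\zeta_i$. Put $b_{i+1}=c\lambda_ir_i\le r_i/4$.

The first $i$ shifts have size at most $\eta_{i+1}$, so $f_i\in\mathcal C_{i+1}$. Also $b_i\le\rho_1\le\rho_i$. Let $T_i$ be the first $t$ with $E_t(f_{i-1})<r_i$. It is almost surely finite.

*Good events.* At stage $i$ we require:

- (A$_i$) the run on $f_{i-1}$ satisfies (5.2) with $\gamma_i$ and $\rho_i$;
- (B$_i$) $E_{T_i}(f_{i-1})\le\lambda_ir_i$;
- (C$_i$) $\|\zeta_i\|\le R$;
- (D$_i$) $E_{T_i+n}(f_i)>b_{i+1}$.

Each requirement is the first to fail with probability at most $\varepsilon$. For (A$_i$) this follows from Lemma 5.2, since $f_{i-1}$ is independent of the seed. For (C$_i$) it is the choice of $R$, and for (D$_i$) it is Lemma 5.3.

For (B$_i$), fix the seed and $f_{i-1}$ so that (A$_i$) holds, and write $E_t=E_t(f_{i-1})$. Failure means that $\lambda_ir_i<E_t<r_i$ for $t=T_i$. Since $\lambda_i\ge\sqrt{\gamma_i}$, this implies $\gamma_ib_i<E_t<b_i$. By (A$_i$), at most $2m$ indices $t$ have $E_t$ in that range. Each of them accounts for an interval of length $\log(1/\lambda_i)$ of values of $\log r_i$. So the probability of failure is at most

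$$\frac{2m\log(1/\lambda_i)}{\frac12\log(1/\gamma_i)}\le\varepsilon.$$

Since $4N\varepsilon<1$, there is an outcome in which all the requirements hold.

*Contradiction.* Fix such an outcome, and let $i<N$. By (D$_i$) and $r_{i+1}\le b_{i+1}$,

$$T_{i+1}\ge T_i+n+1. \tag{5.4}$$

Put $k_i=\lceil T_i/m\rceil$. The point with index $T_i$ is the same for $f_{i-1}$ and $f_i$. So (B$_i$) and (C$_i$) give

$$E_{k_im}(f_i)\le(1+R)\lambda_ir_i\le\rho_{i+1}.$$

By (A$_{i+1}$) and the choice of $\gamma_{i+1}$,

$$E_{(k_i+1)m}(f_i)\le\gamma_{i+1}(1+R)\lambda_ir_i<\sqrt{\gamma_{i+1}}\,b_{i+1}\le r_{i+1}.$$

Hence $k_{i+1}\le k_i+1$. Combining this with (5.4) for $i=1,\dots,m$, we obtain

$$T_1+m(n+1)\le T_N\le(k_1+m)m\le T_1+m^2+m-1.$$

This is impossible for $m\le n$. ∎

Parts (ii) and (iii) use functions that are only twice continuously differentiable. We make no claim of optimality on smoother classes.

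## 6. Application

First let $p^k$ be a global minimizer of $\psi_k$ on $\|p\|\le\Delta_k$, with ties broken lexicographically. We call this Algorithm TR. Comparison with the Cauchy step shows that it satisfies (2.3), and it takes the Newton step when Step 1 requires it. Comparison with a suitably signed eigenvector gives

$$\pi_k\ge-\tfrac12\lambda_{\min}(B_k)\Delta_k^2. \tag{6.1}$$

For this algorithm the convergence of the iterates need not be assumed.

**Theorem 6.1.** Let $f\in C^2(\mathbb R^n)$. Suppose the level set $\{x:f(x)\le f(x^1)\}$ is bounded, and the Hessian is nonsingular at each stationary point in it. Then Algorithm TR converges to a local minimizer $x^*$ with positive definite Hessian, and $B_k\to\nabla^2f(x^*)$. With probability one, either $x^*=x^1$ or the convergence is Q-superlinear. No iteration uses more than $n+1$ function values.

*Proof.* The hypotheses of Theorem 3.3 hold. The iterates have a limit point $x^*$, which is stationary and therefore an isolated stationary point. Theorem 3.4 gives $x^k\to x^*$, and Lemma 4.1 gives $B_k\to G=\nabla^2f(x^*)$.

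If $G$ had a negative eigenvalue, (6.1) would give $\pi_k\ge c\Delta_k^2$ for some $c>0$ and all large $k$. With Lemma 4.1(ii) and (2.9), this would contradict Lemma 3.2. Hence $G$ is positive definite, and Theorem 4.3 applies. ∎

Second, suppose the gradient may be estimated repeatedly within an iteration. Then randomization is unnecessary. Define Algorithm D by making two changes in Section 2.

- Take $v^k=e_{j_k}$.
- If $\theta_k\le2\theta_0$ but (2.4) fails, do not restart. Instead halve $h_k$ and recompute $\bar g^k$ and $p^k$ until (2.4) holds.

As in [13], we assume that $g(x^k)$ is never exactly zero. Then (2.3) keeps $\pi_k$ and $\|p^k\|$ away from zero as $h_k\to0$, so the inner loop is finite.

**Theorem 6.2.** Suppose $g(x^k)\ne0$ for all $k$. Then Theorems 3.3 and 3.4 hold for Algorithm D. If $x^k\to x^*$ and (4.1) holds with $G$ positive definite, then there are finitely many restarts, $B_k\to G$, and the convergence is Q-superlinear.

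*Proof.* The relations (2.8) and (2.9) and the limit $h_k\to0$ remain valid. Every restart is now followed by a regular pass, so the last case in the proof of Lemma 3.2 cannot occur. The rest of Section 3 and Lemma 4.1 are unchanged.

In the proof of (4.3), Lemma 4.2 was used only to show that $d^k\ne0$ and to prove (c). The first now follows from $g(x^k)\ne0=g(x^*)$. The inner loop takes the place of the second, since a pass after the first is regular whenever $\theta_k\le2\theta_0$. Parts (a), (b) and (d)–(f) then give (4.3) as before. ∎

Thus Algorithm D attains the conclusion of Theorem 4.2 of [13] under its smoothness hypothesis, with no assumed condition on the matrices $B_k$. It has no fixed bound on the cost of an iteration. By Theorem 5.1(ii), no deterministic algorithm can combine such a bound with Q-superlinear convergence of its best point on all of $\mathcal F$.
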